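# Second-Order Online Regression at First-Order Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order algorithms for online regression in $d$ dimensions have logarithmic regret and can track a drifting target, but they spend $d^2$ operations per round. First-order algorithms spend $d$ operations and have regret of order $\sqrt T$. We show that randomization removes this trade-off. Our first algorithm has expected regret $O(d\log T)$ against an adaptive adversary, using $O(d)$ amortized operations per round. Our second algorithm applies to any sequence fixed in advance. With high probability it attains the log-determinant bound of the last-step min-max regressor, with or without drift, up to a factor $1+\epsilon$ in the regret term. Without drift its total cost is $\tilde O(N+d^\omega)$, where $N$ is the size of the input and $\omega$ is the exponent of matrix multiplication. This is the standard cost of solving one least-squares problem offline. With total squared drift $V$, which need not be known, it yields regret $O(d\log T+d^{1/3}T^{2/3}V^{1/3})$ with $\tilde O(d)$ amortized operations per round.

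## I. Introduction

In online regression a learner repeatedly receives an input $x_t\in\mathbb R^d$, predicts a real label, and then sees the true label and suffers a loss. Two families of algorithms have long been used for this task. First-order methods, such as least mean squares, update a weight vector in $O(d)$ operations, and their worst-case regret after $T$ rounds is of order $\sqrt T$. Second-order methods, such as recursive least squares (RLS) and the Aggregating Algorithm for Regression (AAR) [2]–[4], also update a $d\times d$ matrix. This brings the regret down to the optimal order $d\log T$ and raises the cost of a round to $d^2$.

Vaits, Moroshko and Crammer [1] carried the second-order approach to drifting targets with their algorithm LASER. They closed with three questions: whether other losses can be handled, whether the computation can be made cheaper, and whether the amount of drift must be known. Later work has made much progress on the first and the third [17]–[19]. The second is open even without drift, and a version of it was posed for exp-concave losses by Koren [7]. To our knowledge, all earlier algorithms with regret $O(d\log T)$ on arbitrary inputs use at least order $d^2$ operations per round.

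There is also evidence that this cost is inherent. Under the online matrix–vector conjecture, maintaining the least-squares solution to high accuracy needs $d^{2-o(1)}$ time per example [8].

We show that second-order *regret* is nevertheless available at first-order cost. We give two randomized algorithms.

1. **BRISK** has expected regret $O(d\log T)$ for bounded inputs, labels and comparators. It uses $O(d)$ amortized operations per round and $O(d^2)$ memory. The adversary may know its entire past, and the loss may be any smooth, strongly convex function of the prediction (Theorem 1).
2. **NEST** matches the log-determinant bound of LASER, and hence of AAR, within a factor $1+\epsilon$ in the regret term. This holds for every fixed sequence and every choice of the regularization parameters (Theorem 6). In the stationary case the whole run costs $\tilde O(N+d^\omega)$ operations, the same as one offline solve by input-sparsity methods [9], [10] (Corollary 7). In the bounded drifting case it gives the rate $T^{2/3}V^{1/3}$ of [1] at $\tilde O(d)$ amortized operations per round, with no knowledge of the drift (Corollary 8).

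Neither algorithm reproduces the predictions of RLS accurately. Between expensive updates they move only along a few random directions, drawn according to the covariance matrix. This loses accuracy, and they compensate by moving *further* than the covariance prescribes. The gain from this inflation outweighs the error of the random directions, so that no approximation error accumulates.

Sections II and III set up the stationary and non-stationary problems. Section IV presents the algorithms, Section V reviews related work, and Section VI proves the bounds. Technical proofs are in the appendix.

**Notation.** We write $\|x\|_\Sigma^2=x^\top\Sigma x$, and $\mathrm{clip}(p,Y)$ for the point of $[-Y,Y]$ nearest to $p$. The input size $N$ is $T$ plus the number of nonzero entries of $x_1,\dots,x_T$. The letter $C$ denotes sufficiently large absolute constants.

We count exact arithmetic operations, including square roots and draws of uniform or Gaussian variables. We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. One may take $\omega=2.372$ [31], or $\omega=3$ for the schoolbook method. By block recursion, inverses and Cholesky factors of positive definite matrices have the same cost. The notation $\tilde O$ hides factors polynomial in $1/\epsilon$ and $\log(2dT/\eta)$, where $\eta$ is the failure probability.

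## II. Stationary Online Learning

On round $t$ the learner receives $x_t$ with $\|x_t\|\le X$, predicts $\hat y_t$, and suffers $\ell_t(\hat y_t)$. Unless stated otherwise, $\ell_t(p)=(y_t-p)^2$ with $|y_t|\le Y$. We write
$$L_T(\mathrm{alg})=\sum_t\ell_t(\hat y_t),\qquad L_T(u)=\sum_t\ell_t(x_t^\top u).$$
For any $b>0$ and all $u$, AAR guarantees
$$L_T(\mathrm{AAR})\le L_T(u)+b\|u\|^2+Y^2d\ln\Big(1+\frac{TX^2}{bd}\Big),$$
and the coefficient $Y^2d$ of $\ln T$ cannot be improved [2].

For a randomized learner we distinguish two adversaries. An *oblivious* adversary fixes the sequence in advance, in any way it likes. An *adaptive* adversary chooses $(x_t,\ell_t)$ knowing everything that happened before round $t$, including the learner's internal random choices.

Our first algorithm allows any differentiable losses that satisfy, for all $p,p'\in\mathbb R$,
$$(p'-p)^2\le \ell_t(p')-\ell_t(p)-\ell_t'(p)(p'-p)\le\kappa(p'-p)^2, \tag{1}$$
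that are minimized in $[-Y,Y]$, and that have $|\ell_t'|\le 2G$ on that interval. The squared loss qualifies with $\kappa=1$ and $G=2Y$.

## III. Non-Stationary Online Learning

Under drift, the learner is compared with a sequence $u_1,\dots,u_T$. Its loss is $L_T(\{u_t\})=\sum_t(y_t-x_t^\top u_t)^2$ and its squared drift is $V=\sum_{t<T}\|u_{t+1}-u_t\|^2$. For $b>0$ and $c\in(0,\infty]$, put $q=1/c$ and
$$Q^*=\min_{u_1,\dots,u_T}\Big[b\|u_1\|^2+cV+L_T(\{u_t\})\Big].$$
The case $c=\infty$ is the stationary one.

We describe this objective in Gaussian language. This is only bookkeeping, and the actual labels remain arbitrary.

A *model* starting at round $a$ is a pair $(m,K)$, consisting of a vector and a positive semidefinite matrix indexed by rounds $a,\dots,T$. Let $\mu(t)$ and $1+v(t)$ be the conditional mean and variance of $y_t$ given $y_a,\dots,y_{t-1}$ under the law $\mathcal N(m,I+K)$. The *fit* of the model up to round $t$ is
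$$Q(t)=\sum_{s=a}^t\frac{(y_s-\mu(s))^2}{1+v(s)} .$$
With vectors and matrices restricted to rounds $a,\dots,t$, the Schur complement formulas give (see also [29])
$$Q(t)=\|y-m\|^2_{(I+K)^{-1}}=-\min_\alpha\big[\alpha^\top(I+K)\alpha-2\alpha^\top(y-m)\big], \tag{2}$$
$$1+v(t)=\min_{\alpha:\,\alpha_t=1}\alpha^\top(I+K)\alpha,\qquad \sum_{s=a}^t\ln(1+v(s))=\ln\det(I+K). \tag{3}$$
Consequently, for two models with the same $m$ and any $\lambda\ge1$,
$$K\preceq K'\preceq\lambda K\quad\Longrightarrow\quad Q'(t)\le Q(t),\quad v(t)\le v'(t)\le\lambda v(t). \tag{4}$$

The reciprocal of $[(I+K)^{-1}]_{ss}$ is the variance of $y_s$ given all the other labels, which is at most $1+v(s)$. Hence
$$[K(I+K)^{-1}]_{ss}\le \frac{v(s)}{1+v(s)}. \tag{5}$$
We call $\operatorname{tr}K(I+K)^{-1}$ the *effective dimension* of the model on these rounds.

A *state* $(a,w,\Sigma)$ describes a random walk with $u_a\sim\mathcal N(w,\Sigma)$ and independent $\mathcal N(0,qI)$ increments, observed through $x_t^\top u_t$ plus unit Gaussian noise. Its model is
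$$m_t=x_t^\top w,\qquad K_{st}=x_s^\top\big(\Sigma+q(\min\{s,t\}-a)I\big)x_t .$$
Conditioning on the labels of rounds $a,\dots,a'-1$ gives the *conditional state* $(a',w',\Sigma')$. Its model has the same $\mu(t)$ and $v(t)$ for $t\ge a'$.

Let $K^*$ be the matrix of the state $(1,0,b^{-1}I)$, and define
$$\mathcal D=\ln\det(I+K^*).$$
The fit of this state at round $T$ is $Q^*$, by the ridge identity
$$\min_\xi\big[\|\xi\|^2+\|y-\Phi\xi\|^2\big]=y^\top(I+\Phi\Phi^\top)^{-1}y .$$
In this model LASER predicts $\mu(t)/(1+v(t))$. For any $\mu$, any $v\ge0$ and $|y|\le Y$, convexity of the square gives
$$\Big(y-\frac{\mu}{1+v}\Big)^2\le\frac{(y-\mu)^2}{1+v}+Y^2\frac{v}{1+v}. \tag{6}$$
Summing (6) recovers Theorem 8 of [1]. Since $v/(1+v)\le\ln(1+v)$, it follows that
$$L_T(\mathrm{LASER})\le Q^*+Y^2\mathcal D. \tag{7}$$
The explicit bounds for LASER in [1] all come from estimating $\mathcal D$. Our target is therefore (7) itself.

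## IV. Algorithms for Fast Second-Order Regression

### A. BRISK: Block Regression with an Inflated SKetch

BRISK updates its matrix once every $d$ rounds. Freezing the predictor for that long would multiply the usual regret bound by $d$, so within each block it adds a cheap random correction.

Call a list $\xi_1,\dots,\xi_M\in\mathbb R^d$ *spread* if a uniformly chosen member $\xi$ satisfies, for every $g\in\mathbb R^d$,
$$\mathbb E(\xi^\top g)^2\le2\|g\|^2,\qquad \Pr\big[|\xi^\top g|\ge\|g\|/2\big]\ge 1/2. \tag{8}$$
A list of $M=Cd$ standard Gaussian vectors is spread with probability at least $1-e^{-d}$ (Appendix A). We fix one spread list of this size, which the adversary may know. Define
$$\psi(\alpha,\beta)=\frac{\alpha^2\beta^2}{\alpha^2+\beta^2},\qquad \psi_1(\alpha,\beta)=\frac{\partial\psi}{\partial\alpha}=\frac{2\alpha\beta^4}{(\alpha^2+\beta^2)^2},$$
both equal to zero at the origin. Let $\lambda_i=64-32i/d$ for $0\le i\le d$.

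The algorithm stores vectors $e$ and $w$, a factor $F$ of a matrix $\Sigma=FF^\top$, and the *pool* $F\xi_1,\dots,F\xi_M$. Initially $e=w=0$ and $F=b^{-1/2}I$, with $b=2^{14}\kappa dX^2$. Each block starts with $g=0$. If $t$ is the $i$th round of its block, the algorithm acts as follows.

1. Compute $p_t=\mathrm{clip}(x_t^\top w,Y)$.
2. Draw $s,s'$ independently and uniformly from the pool, and predict
$$\hat y_t=p_t+\lambda_i\,\psi_1(s^\top g,\,s'^\top g)\;s^\top x_t .$$
3. Observe the loss, set $r_t=-\ell_t'(p_t)/2$, and update $g\leftarrow g+r_tx_t$.

At the end of the block it draws one of the block's rounds $\tau$ uniformly and updates
$$\Sigma^{-1}\leftarrow\Sigma^{-1}+\tfrac d2x_\tau x_\tau^\top,\qquad e\leftarrow e+g+\tfrac d2p_\tau x_\tau,\qquad w\leftarrow\Sigma e .$$
The first of these updates is performed in the usual square-root form. With $z=\sqrt{d/2}\,F^\top x_\tau$,
$$F\leftarrow F-\frac{(Fz)z^\top}{1+\|z\|^2+\sqrt{1+\|z\|^2}} .$$
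This change has rank one, so $F$ and the whole pool are updated in $O(d^2)$ operations. A block therefore costs $O(d^2)$ in total.

### B. NEST: NEsted Sketches for Tracking

NEST keeps a hierarchy of random low-rank versions of the state of LASER. The smallest makes the predictions. The larger ones are used only to renew the smaller ones, and they process the data in batches.

Given $b,c,T$ and $\epsilon,\eta\in(0,1)$, set
$$J=\lceil\log_2 2d\rceil,\qquad \delta=\frac{\epsilon}{12J},\qquad \rho=\frac{\epsilon}{4T(T+J)},\qquad \eta'=\frac{\eta}{(J+1)(T+1)^2},$$
$$k_0=\lceil C\delta^{-2}\ln(2/\eta')\rceil,\qquad k_j=2^jk_0 .$$
Level $j\in\{0,\dots,J\}$ stores a starting round $a_j$, a vector $w_j$, and a matrix $S_j\in\mathbb R^{d\times k_j}$. For $j\ge1$, the model of level $j$ is that of the state $(a_j,w_j,S_jS_j^\top)$.

**Prediction.** At level 0 the drift is sketched as well. Put $S_0(a_0)=S_0$, and obtain $S_0(t+1)$ from $S_0(t)$ by adding independent $\mathcal N(0,(1+\delta)q/k_0)$ variables to its entries. The model of level 0 is
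$$m_t=x_t^\top w_0,\qquad K_{st}=z_s^\top z_t,\qquad\text{where } z_t=S_0(t)^\top x_t\in\mathbb R^{k_0}.$$
RLS in dimension $k_0$ evaluates this model exactly. With sums over $a_0\le s<t$ and $A=I+\sum z_sz_s^\top$, the algorithm computes
$$\mu_t=m_t+z_t^\top A^{-1}\sum(y_s-m_s)z_s,\qquad v_t=z_t^\top A^{-1}z_t,\qquad \hat y_t=\frac{\mu_t}{1+v_t}.$$
It records $\pi_t=v_t/(1+v_t)$.

A row of $S_0(t)$ is brought up to date only when the corresponding entry of $x_t$ is nonzero. A round thus costs $O(k_0^2)$ operations, plus $O(k_0)$ per nonzero entry.

**Renewal.** The subroutine ADVANCE, specified in Lemma 5, takes a state and the rounds observed since its start. It approximates the conditional state by some $(a',\hat w,\hat\Sigma)$, where $a'$ is the next round. It returns $\hat w$ and independent samples from $\mathcal N(0,\hat\Sigma)$.

To *renew level $j$*, apply ADVANCE to the state of level $\min\{j+1,J\}$, ask for $k_j$ samples, and set
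$$a_j=a',\qquad w_j=\hat w,\qquad S_j=\sqrt{\frac{1+\delta}{k_j}}\;\big[\text{the }k_j\text{ samples}\big].$$
The factor $1+\delta$ is the inflation.

**Schedule.** Initially level $J$ holds the state $(1,0,b^{-1}I)$, with $S_J$ equal to $b^{-1/2}I$ padded by zero columns. Levels $J-1,\dots,0$ are then renewed in that order.

The rounds are divided into *segments*. A segment ends as soon as its values $\pi_t$ sum to at least 1. After the $i$th segment, every level $j$ such that $2^j$ divides $i$ is renewed, from the highest to the lowest.

### C. Discussion

Table I compares the algorithms in the stationary case.

**Table I.** Stationary regression with $X=Y=1$, $\|u\|\le1$ and $T\ge 2d$.

| Algorithm | Regret | Total operations | Adversary |
|---|---|---|---|
| Gradient descent | $O(\sqrt T)$ | $O(dT)$ | any |
| AAR | $d\ln T+O(d)$ | $O(d^2T)$ | any |
| BRISK | $O(d\log T)$, in expectation | $O(dT)$ | adaptive |
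| NEST | $(1+\epsilon)d\ln T+O(d)$, with high probability | $\tilde O(N+d^\omega)$ | oblivious |

BRISK has no logarithmic overhead in time, and its memory does not grow with $T$. It needs a regularizer of order $dX^2$, so its bound is best for comparators of moderate norm. NEST allows any regularizer and any drift, exploits sparsity, and preserves the leading constant. In exchange, it stores the examples seen since its top level was last renewed.

## V. Related Work

Logarithmic regret for regression [2]–[4] was extended to exp-concave losses by the online Newton step [6]. Work on its efficiency has removed the cost of projections and reached about $d^2$ operations per round [11]. Sketched Newton methods [12], [13] can be faster. Their regret then depends on the part of the spectrum that the sketch discards, or grows as the sampling rate falls.

Linear time per round was known under additional structure. Examples are inputs that are shifts of one signal [14], filtering of a signal corrupted by zero-mean noise [15], and independent, identically distributed examples [16].

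For drifting targets, the results of [1] were followed by algorithms with sharper dynamic regret that adapt to the drift [17]–[19]. In particular, [19] obtains the factor $d^{1/3}$ for the path-length measure. The new content of Corollary 8 is its running time.

In numerical linear algebra, least squares can be solved offline in $\tilde O(N+d^\omega)$ operations [9], [10], and a spectral approximation of the data can be maintained by online row sampling [20]. The closest work to ours is that of Jiang, Peng and Weinstein [8]. Besides the lower bound quoted above, they maintain a solution whose loss is within a factor $1+\epsilon$ of the optimum, in about $d$ amortized time for constant $\epsilon$. On noisy data such a factor allows an excess loss of order $\epsilon T$. In Theorem 6 the comparator's loss has coefficient exactly 1.

Several ingredients are borrowed.

- Representing a covariance by inflated samples is the practice of ensemble Kalman filtering [21], [22].
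- Sketches whose size is proportional to the effective dimension preserve ridge regression up to relative error [23], and random features act like additional regularization [24]. Lemma 4 is a one-sided statement in this spirit.
- Lemma 5 combines standard leverage-score sampling, preconditioning and Gaussian conditioning.
- The renewal schedule is a binary counter, as in [25].
- Spread lists are a form of Kashin's embedding [30].

## VI. Regret Bounds

### A. Analysis of BRISK

**Theorem 1.** *Let the losses satisfy the conditions stated with (1). Against any adaptive adversary and for every $B>0$,*
$$\mathbb E\Big[L_T(\mathrm{BRISK})-\min_{\|u\|\le B}L_T(u)\Big]\le Cd\Big[\kappa X^2B^2+(X^2B^2+Y^2)\ln(d+2)+G^2\ln\Big(1+\frac T{d^2}\Big)\Big].$$
*The algorithm uses $O(dT+d^2)$ operations, one derivative of the loss per round, and $O(d^2)$ memory.*

We may assume that $d$ divides $T$, by appending rounds with $x_t=0$ and $\ell_t(p)=p^2$.

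The proof uses two lemmas. The first shows that within a block the corrections gain $\|g\|_\Sigma^2$, which is exactly what a frozen predictor loses to the updated one.

**Lemma 2.** *Consider a block with matrix $\Sigma$, and let $g$ be the sum of $r_tx_t$ over the block. Conditionally on the history before the block,*
$$\mathbb E\Big[\sum_t\big(\ell_t(\hat y_t)-\ell_t(p_t)\big)+\|g\|_\Sigma^2\Big]\le384\,G^2\,\mathbb E\sum_t\|x_t\|_\Sigma^2 .$$

*Proof.* We use three properties of $\psi$, verified in Appendix A:
$$\psi(\alpha,\beta)\ge\tfrac12\min\{\alpha^2,\beta^2\},\qquad|\psi_1(\alpha,\beta)|\le|\beta|,\qquad\nabla\psi\text{ is 3-Lipschitz}. \tag{9}$$
Define $\Psi(g)=\mathbb E_{s,s'}\,\psi(s^\top g,s'^\top g)$. Applying (8) to $F^\top g$ gives, for every $g$,
$$\Psi(g)\ge\|g\|_\Sigma^2/32. \tag{10}$$

Let $t$ be the $i$th round of the block, let $g_i$ be the value of $g$ after it, and put $\Delta=\hat y_t-p_t$. Condition on the history and on $(x_t,\ell_t)$. Then $r_t$, $g_{i-1}$ and $g_i$ are fixed, and only $s,s'$ are random.

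By the symmetry of $\psi$ we have $2\,\mathbb E\Delta=\lambda_i\nabla\Psi(g_{i-1})^\top x_t$. By (8) and (9),
$$\Psi(g_i)\le\Psi(g_{i-1})+r_t\nabla\Psi(g_{i-1})^\top x_t+6r_t^2\|x_t\|_\Sigma^2 .$$
Since $\lambda_i\le64$ and $|r_t|\le G$, we obtain
$$\mathbb E[2r_t\Delta]\ge\lambda_i\big(\Psi(g_i)-\Psi(g_{i-1})\big)-384G^2\|x_t\|_\Sigma^2 .$$

Next, (9) gives $|\Delta|\le64\,|s'^\top g_{i-1}|\,|s^\top x_t|$, and the two factors are independent. Moreover $\|x_t\|_\Sigma^2\le X^2/b=2^{-14}/(\kappa d)$. By (8) and (10),
$$\kappa\,\mathbb E\Delta^2\le2^{14}\kappa\|g_{i-1}\|_\Sigma^2\|x_t\|_\Sigma^2\le\frac{32}d\Psi(g_{i-1})=(\lambda_{i-1}-\lambda_i)\Psi(g_{i-1}).$$

By (1), $\ell_t(\hat y_t)-\ell_t(p_t)\le-2r_t\Delta+\kappa\Delta^2$. Its conditional expectation is therefore at most
$$\lambda_{i-1}\Psi(g_{i-1})-\lambda_i\Psi(g_i)+384G^2\|x_t\|_\Sigma^2 .$$
Sum over the block, and use $\Psi(0)=0$, $\lambda_d=32$ and (10). ∎

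The second lemma shows that one sampled round per block does not overstate the curvature. Let $\tau_j$ be the round sampled from block $j$.

**Lemma 3.** *There is a random variable $\Lambda\ge0$ with $\mathbb E\Lambda\le\ln(d+2)$ such that, simultaneously for all $u$,*
$$\frac d2\sum_j(x_{\tau_j}^\top u-p_{\tau_j})^2\le\sum_{t=1}^T(x_t^\top u-p_t)^2+d\Lambda\,(X^2\|u\|^2+Y^2).$$

The proof is in Appendix B.

*Proof of Theorem 1.* Define
$$f_j(u)=\sum_{t\in\text{block }j}\big[\ell_t(p_t)-2r_t(x_t^\top u-p_t)\big]+\frac d2(x_{\tau_j}^\top u-p_{\tau_j})^2,\qquad P_j(u)=b\|u\|^2+\sum_{i\le j}f_i(u).$$
By the update rule, the pair $(w,\Sigma)$ used in block $j$ satisfies
$$P_{j-1}(u)=\min P_{j-1}+\|u-w\|^2_{\Sigma^{-1}}.$$

Each $\ell_t$ is minimized in $[-Y,Y]$, so $r_t(x_t^\top w-p_t)\le0$. Hence $f_j(u)\ge\sum_t\ell_t(p_t)-2g^\top(u-w)$, and minimizing over $u$ gives
$$\min P_j-\min P_{j-1}\ge\sum_{t\in\text{block }j}\ell_t(p_t)-\|g\|_\Sigma^2 .$$
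Let $\sigma_j$ be the sum of $\|x_t\|_\Sigma^2$ over block $j$. Combining the last inequality with Lemma 2 and summing over blocks,
$$\mathbb E\big[L_T(\mathrm{BRISK})-\min P_{T/d}\big]\le384G^2\,\mathbb E\sum_j\sigma_j .$$

The number $h_j=\frac d2\|x_{\tau_j}\|_\Sigma^2$ lies in $[0,1]$ and has conditional mean $\sigma_j/2$. Block $j$ increases $\ln\det\Sigma^{-1}$ by $\ln(1+h_j)\ge h_j/2$. The final $\Sigma^{-1}$ has trace at most $db+TX^2/2$, so the total increase is at most $d\ln(1+T/d^2)$. Thus
$$\mathbb E\sum_j\sigma_j\le4d\ln(1+T/d^2).$$

Finally, Lemma 3 and the left inequality of (1) give, for all $u$,
$$\min P_{T/d}\le P_{T/d}(u)\le L_T(u)+b\|u\|^2+d\Lambda(X^2\|u\|^2+Y^2).$$
Choose the best $u$ of norm at most $B$ and take expectations. ∎

The theorem also covers logistic regression. Outside $[-XB,XB]$, continue the logistic loss by quadratics with second derivative $1/4$. This leaves the comparator's loss unchanged and can only increase the learner's. After rescaling, the new loss satisfies our conditions with $Y=XB+4$ and with constants that depend only on $XB$.

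### B. Analysis of NEST

We first show that an inflated sketch fits the labels at least as well as the model it replaces. We then state the guarantee of ADVANCE, and finally combine the two across the levels.

We use the following consequence of the covariance bound of Koltchinskii and Lounici [26]. Let $\Omega$ have $k$ columns and independent $\mathcal N(0,1/k)$ entries. Let $W$ be a fixed matrix with $\|W\|^2\le2$, and let $0<\theta\le1$. If $k\ge C\theta^{-2}(\|W\|_F^2+\ln(2/\eta'))$, then with probability at least $1-\eta'/2$,
$$\|W^\top(\Omega\Omega^\top-I)W\|\le\theta. \tag{11}$$

**Lemma 4.** *Let $(m,K)$ be a model on rounds $a,\dots,t$ with effective dimension at most $\sigma$, and fix the labels. Suppose $K=ZZ^\top+K_0$ with $K_0\succeq0$, and put*
$$\tilde K=(1+\delta)Z\Omega\Omega^\top Z^\top+K_0,$$
*where $0<\delta\le1$ and $k\ge C\delta^{-2}(\sigma+\ln(2/\eta'))$. With probability at least $1-\eta'$, the model $(m,\tilde K)$ satisfies*
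$$\tilde Q(t)\le Q(t),\qquad v(t)\le\tilde v(t)\le(1+2\delta)v(t).$$

*Proof.* Put $A=I+K$. By (2) and (3), each of $-Q(t)$ and $1+v(t)$ is the minimum, over an affine set, of a function of the form
$$f(\alpha)=\alpha^\top A\alpha-2r^\top\alpha .$$
Fix one of the two problems, and let $\tilde f$ be its counterpart for $\tilde K$. Let $\alpha^*$ minimize $f$, and put $z=Z^\top\alpha^*$ and $E=\Omega\Omega^\top-I$. Consider
$$W=\big[\,z/\|z\|,\;Z^\top A^{-1/2}\,\big],$$
with first column zero if $z=0$. Since $ZZ^\top\preceq K$, we have $\|W\|^2\le2$ and $\|W\|_F^2\le1+\sigma$. So (11) holds with $\theta=\delta/6$, except with probability $\eta'/2$.

Take any feasible $\alpha=\alpha^*+\beta$ and put $p=Z^\top\alpha$. The optimality of $\alpha^*$ and the definition of $\tilde K$ give
$$\tilde f(\alpha)=f(\alpha^*)+\|\beta\|_A^2+\delta\|p\|^2+(1+\delta)p^\top Ep. \tag{12}$$
The vector $p$ is the image under $W$ of $(\|z\|,A^{1/2}\beta)$. Also $z=p-Z^\top\beta$, so $\|z\|^2\le2\|p\|^2+2\|\beta\|_A^2$. Therefore
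$$(1+\delta)|p^\top Ep|\le\frac\delta3\big(\|z\|^2+\|\beta\|_A^2\big)\le\delta\|p\|^2+\|\beta\|_A^2 .$$
By (12), $\min\tilde f\ge\min f$. Applied to the two problems, this proves $\tilde Q(t)\le Q(t)$ and $\tilde v(t)\ge v(t)$.

Taking $\beta=0$ in (12) gives $\min\tilde f\le\min f+2\delta\|z\|^2$. In the variance problem $\alpha^*_t=1$, so $\|z\|^2\le\alpha^{*\top}K\alpha^*\le v(t)$. This proves the remaining inequality. ∎

**Lemma 5.** *There is a procedure ADVANCE with the following guarantee. Its input is a state $(a,w,SS^\top)$ with $S\in\mathbb R^{d\times k}$, the examples of rounds $a,\dots,a'-1$, of total size $N'$, and numbers $\pi_s$ for these rounds. Let $v$ and $Q$ refer to the model of this state, and suppose*
$$\pi_s\ge\frac{v(s)}{1+v(s)}\ \text{ for all } s,\qquad\sum_s\pi_s\le k. \tag{13}$$
*The procedure determines a random state $(a',\hat w,\hat\Sigma)$. It returns $\hat w$ and up to $k$ samples which, given that state, are independent with law $\mathcal N(0,\hat\Sigma)$.*

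*With probability at least $1-\eta'$, it uses $\tilde O(N'+(d+k)k^{\omega-1})$ operations, and for all $t\ge a'$,*
$$\Sigma'\preceq\hat\Sigma\preceq(1+\delta)\Sigma',\qquad v(t)\le\hat v(t)\le(1+\delta)v(t), \tag{14}$$
$$Q(a'-1)+\hat Q(t)\le(1+2\rho)\,Q(t). \tag{15}$$
*Here $\Sigma'$ belongs to the exact conditional state, and $\hat v,\hat Q$ refer to the model of the new state. If $a'=a$, the state is unchanged.*

The proof is in Appendix C.

**Theorem 6.** *Fix $b>0$, $c\in(0,\infty]$ and $\epsilon,\eta\in(0,1)$. For any fixed sequence with $|y_t|\le Y$, with probability at least $1-\eta$,*
$$L_T(\mathrm{NEST})\le\min_{u_1,\dots,u_T}\Big[L_T(\{u_t\})+b\|u_1\|^2+cV\Big]+(1+\epsilon)Y^2\mathcal D+\epsilon Y^2,$$
*and the total number of operations is*
$$\tilde O\big(N+d^\omega+d^{\omega-1}\min\{\mathcal D,T\}\big).$$

*Proof.* An *epoch* of level $j$ is a maximal stretch of rounds during which that level is not renewed. It contains at most $2^j$ segments, so its values $\pi_t$ sum to at most $2^{j+1}\le k_j$. If it ends in a renewal, they sum to at least $2^j$. An epoch of level $j+1$ consists of at most two epochs of level $j$.

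Let $v_t^j$ be the value $v(t)$ in the model that level $j$ holds on round $t$. In particular $v^0_t=v_t$.

*Step 1: the good event.* At each renewal we require the following.

- (a) If (13) holds, then the conclusions of Lemma 5 hold.
- (b) For a level $j<J$, consider every $t\ge a'$ such that the model of $(a',\hat w,\hat\Sigma)$ has effective dimension at most $2^{j+3}$ on rounds $a',\dots,t$. For each such $t$, the conclusions of Lemma 4 hold between that model and the new model of level $j$.
- (c) For level $J$, we have $\hat\Sigma\preceq S_JS_J^\top\preceq(1+2\delta)\hat\Sigma$.

Because the sequence is fixed, the model of $(a',\hat w,\hat\Sigma)$ on all future rounds is determined before the samples are drawn. Given this state, $S_j$ has the law of $\sqrt{1+\delta}\,\hat\Sigma^{1/2}\Omega$.

For $1\le j<J$, Lemma 4 applies with the rows of $Z$ equal to $x_t^\top\hat\Sigma^{1/2}$ and with $K_0$ the drift part of the matrix. For $j=0$ it applies with $K_0=0$. In that case row $t$ of $Z$ has one further block $\sqrt q\,\mathbf 1[s<t]\,x_t^\top$ for each $s\ge a'$, and we regard all increments of $S_0(\cdot)$ as drawn at the renewal.

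Requirement (c) follows from (11) with $W=I_d$ and $\theta=\delta/6$, since $k_J\ge2dk_0$.

There are at most $(J+1)(T+1)$ renewals. Each involves at most $T+1$ events, and each event has conditional failure probability at most $\eta'$. So all requirements hold with probability at least $1-\eta$. We assume this from now on.

*Step 2: variances.* We claim that for all $t$ and all $j<J$,
$$v_t^{j+1}\le v_t^j\le e^{3\delta}v_t^{j+1}. \tag{16}$$
Suppose this holds on all rounds before $t$. Then $\pi_s\ge v_s^j/(1+v_s^j)$ for every $s<t$ and every level $j$. Hence every call to ADVANCE made so far satisfied (13).

Fix $j<J$, and let $(a',\hat w,\hat\Sigma)$ be the state from which the current model of level $j$ was drawn. Level $j+1$ has not been renewed since then. By (14),
$$v_s^{j+1}\le\hat v(s)\le(1+\delta)v_s^{j+1}\qquad\text{for }a'\le s\le t.$$
By (5), the effective dimension of this state's model on rounds $a',\dots,t$ is at most
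$$1+(1+\delta)\sum_{s=a'}^{t-1}\pi_s\le2^{j+3}.$$
So (b) applies on round $t$ and gives $\hat v(t)\le v_t^j\le(1+2\delta)\hat v(t)$. This proves (16). It also shows that (a) applies at every renewal and (b) on every round of every epoch.

*Step 3: fits.* Let $\mathcal Q_j$ be the sum, over the epochs of level $j$, of the fit of the epoch's model at the end of the epoch.

Consider an epoch of level $j+1$ with fit function $Q$ and last round $t$. Suppose it splits into two epochs of level $j$, the second starting at $a'$. By (b), their fits are at most $Q(a'-1)$ and $\hat Q(t)$. By (15), these sum to at most $(1+2\rho)Q(t)$. If there is only one epoch of level $j$, its fit is at most $Q(t)$. Therefore
$$\mathcal Q_0\le(1+2\rho)^J\mathcal Q_J. \tag{17}$$

*Step 4: the top level.* Suppose level $J$ is renewed $n$ times. For $0\le i\le n$, imagine that only the first $i$ renewals take place and that the resulting model is kept until round $T$. Let $U_i$ be the total fit of level $J$ in this scenario, and let $D_i$ be its total of $\ln(1+v(t))$. Then
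$$U_0=Q^*,\qquad D_0=\mathcal D,\qquad U_n=\mathcal Q_J,\qquad D_n=\sum_t\ln(1+v_t^J).$$
By (c), (4) and (15), we have $U_{i+1}\le(1+2\rho)U_i$.

By (c) and (14), a renewal replaces the exact conditional covariance $\Sigma'$ by a matrix between $\Sigma'$ and $e^{3\delta}\Sigma'$. On the remaining rounds, the old and new matrices $K',K''$ thus differ by a matrix of rank at most $d$, and $I+K''\preceq e^{3\delta}(I+K')$. By (3), $D_{i+1}\le D_i+3\delta d$.

Put $\mathcal E=\sum_t\ln(1+v_t)$. Since $\pi_t\le\ln(1+v_t)$, we have $n\le2^{-J}\mathcal E\le\mathcal E/(2d)$. For $\lambda\ge1$ we have $\ln(1+\lambda v)\le\lambda\ln(1+v)$, so (16) gives
$$e^{-3\delta J}\mathcal E\le D_n\le\mathcal D+\tfrac32\delta\mathcal E .$$
As $\delta=\epsilon/(12J)$, this yields $(1-3\epsilon/8)\mathcal E\le\mathcal D$, and hence
$$\sum_t\pi_t\le\mathcal E\le(1+\epsilon)\mathcal D. \tag{18}$$
Next, $n\le T$ and $Q^*\le TY^2$. By (17) and the choice of $\rho$,
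$$\mathcal Q_0\le(1+2\rho)^{J+T}Q^*\le(1+\epsilon/T)Q^*\le Q^*+\epsilon Y^2 .$$
Summing (6) gives $L_T(\mathrm{NEST})\le\mathcal Q_0+Y^2\sum_t\pi_t$. Together with (18), this proves the loss bound.

*Step 5: running time.* The predictions cost $\tilde O(N)$. Each example is passed to at most $J+1$ calls of ADVANCE, so the terms $N'$ in Lemma 5 total $\tilde O(N)$.

By (18), at most $\min\{2\mathcal D,T\}$ segments are completed. Level $j$ is therefore renewed at most $1+2^{-j}\min\{2\mathcal D,T\}$ times. Each renewal has a further cost of $\tilde O(d\,2^{j(\omega-1)})$. Summing over $j$, with $2^j\le4d$, gives the stated bound. ∎

To make the theorem explicit we use the following estimate, proved in Appendix D:
$$\mathcal D\le d\ln\Big(1+\frac{TX^2}{bd}\Big)+\sqrt{\frac{dT(db+TX^2)}{c}}. \tag{19}$$
Setting $c=\infty$ gives the stationary result.

**Corollary 7.** *On any fixed sequence, with probability at least $1-\eta$, NEST with $c=\infty$ satisfies*
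$$L_T(\mathrm{NEST})\le L_T(u)+b\|u\|^2+(1+\epsilon)Y^2d\ln\Big(1+\frac{TX^2}{bd}\Big)+\epsilon Y^2$$
*for all $u\in\mathbb R^d$, and uses $\tilde O\big(N+d^\omega\ln(2+TX^2/b)\big)$ operations.*

Under drift, the cost of NEST grows with $\mathcal D$. For bounded comparators, however, gradient descent already attains the second-order bound whenever that cost would exceed $\tilde O(d)$ per round. Combining the two algorithms gives the following.

**Corollary 8.** *Let $X=Y=1$. There is an algorithm, which is not told the drift and uses only schoolbook matrix multiplication, with the following guarantee. On any fixed sequence, with probability at least $1-\eta$, it uses $\tilde O(dT)$ operations and satisfies*
$$L_T(\mathrm{alg})\le L_T(\{u_t\})+C\big(d\ln(2T)+d^{1/3}T^{2/3}V^{1/3}\big)$$
*for all sequences $u_1,\dots,u_T$ in the unit ball.*

The proof is in Appendix E.

## VII. Summary and Conclusions

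The regret guarantees of second-order regression do not require $d^2$ operations per round. Logarithmic regret is attainable at the amortized cost of gradient descent, even against an adaptive adversary. On fixed sequences the optimal leading constant is attainable, up to $1+\epsilon$, at the cost of one offline solve up to logarithmic factors. The same method preserves the tracking bound of LASER.

The results concern amortized operation counts in exact arithmetic. We have not optimized the constants or analyzed finite precision.

Three questions remain. The first is whether a deterministic algorithm can be as fast. The second is whether the guarantee of NEST can hold against an adaptive adversary, or with $\tilde O(d^2)$ memory. The third is whether linear time suffices for general exp-concave losses, which need not be smooth functions of one linear prediction.

## Appendix

### A. Spread lists and the function $\psi$

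Let $\xi_1,\dots,\xi_M$ be standard Gaussian vectors with $M=Cd$. The matrix with these rows has norm at most $\sqrt M+\sqrt d+t$, except with probability $e^{-t^2/2}$ [28]. With $t=2\sqrt d$, this gives the first part of (8).

For a unit vector $g$, the set $\{\xi:|\xi^\top g|\ge1/2\}$ has Gaussian measure above $0.6$. These sets are unions of two halfspaces, so their class has VC dimension $O(d)$. By the Vapnik–Chervonenkis inequality, all their empirical frequencies are within $0.1$ of their measures, except with probability $e^{-2d}$. This gives the second part.

We turn to (9). The first property follows from $\alpha^2+\beta^2\le2\max\{\alpha^2,\beta^2\}$. The second follows from
$$|\psi_1|=|\beta|\cdot\frac{2|\alpha\beta|}{\alpha^2+\beta^2}\cdot\frac{\beta^2}{\alpha^2+\beta^2}.$$
For the third, use polar coordinates to write $\psi=r^2h(\vartheta)$ with $h=(1-\cos4\vartheta)/8$. Away from the origin, the Hessian in the orthonormal polar frame is
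$$\begin{pmatrix}2h&h'\\h'&2h+h''\end{pmatrix}.$$
Here $|2h|\le\frac12$, $|h'|\le\frac12$ and $|2h+h''|\le2$, so its norm is below 3. The gradient is continuous at the origin, and hence is 3-Lipschitz everywhere.

### B. Proof of Lemma 3

Put $\bar x_t=(x_t/X,\;p_t/Y)/\sqrt2\in\mathbb R^{d+1}$ and $Z_j=\bar x_{\tau_j}\bar x_{\tau_j}^\top$. Let $\mathbb E_j$ denote expectation over $\tau_j$, given everything before it is drawn. Since $0\preceq Z_j\preceq I$, we have $e^{Z_j}\preceq I+2Z_j$, and so
$$\log\mathbb E_je^{Z_j}\preceq2\,\mathbb E_jZ_j.$$

Lieb's concavity theorem implies that
$$\mathbb E\operatorname{tr}\exp(H+Z)\le\operatorname{tr}\exp(H+\log\mathbb Ee^Z)$$
for a fixed symmetric $H$ and a random symmetric $Z$ [27, Corollary 3.3]. It follows that $\operatorname{tr}\exp\sum_{i\le j}(Z_i-2\mathbb E_iZ_i)$ is a supermartingale, starting from $d+1$.

Let $\Lambda$ be the positive part of the largest eigenvalue of the full sum. Then $\mathbb Ee^\Lambda\le d+2$, so $\mathbb E\Lambda\le\ln(d+2)$. By the definition of $\Lambda$,
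$$\sum_jZ_j\preceq\frac2d\sum_t\bar x_t\bar x_t^\top+\Lambda I .$$
Evaluate both quadratic forms at $\sqrt2\,(Xu,-Y)$ and multiply by $d/2$. ∎

### C. Proof of Lemma 5

If $a'=a$, return $w$ and the product of $S$ with a standard Gaussian matrix. Assume from now on that $n=a'-a\ge1$.

*Representation.* Write the random walk as
$$u_t=w+S\theta+\sqrt q\sum_{s=a}^{t-1}\nu_s,$$
with standard Gaussian $\theta$ and $\nu_s$. Coordinate $i$ of the walk is needed only on round $a'$ and on the rounds where $x_{t,i}\ne0$. Merge its increments between consecutive such rounds into one scaled standard Gaussian variable.

This gives a standard Gaussian vector $\xi$ of dimension at most $k+d+N'$, vectors $\phi_t$, and a matrix $R$, such that
$$x_t^\top(u_t-w)=\phi_t^\top\xi,\qquad u_{a'}-w=R\xi .$$
Let $\Phi$ have rows $\phi_t^\top$ for $a\le t<a'$, so that $K=\Phi\Phi^\top$ on these rounds. Using prefix or suffix sums in each coordinate, a vector can be multiplied by $\Phi$, $\Phi^\top$ or $R$ in $O(N'+dk)$ operations.

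Put $r_t=y_t-x_t^\top w$, $H=I+\Phi^\top\Phi$ and $\xi^*=H^{-1}\Phi^\top r$. The exact conditional state and the fit $Q_1=Q(a'-1)$ are given by
$$w'=w+R\xi^*,\qquad\Sigma'=RH^{-1}R^\top,\qquad Q_1=\|\xi^*\|^2+\|r-\Phi\xi^*\|^2 .$$

*The covariance.* Let $\Gamma=C\delta^{-2}\ln(4T/\eta')$. Include each round in a set $\mathcal I$ independently, with probability $p_t=\min\{1,\Gamma(\pi_t+1/T)\}$. Put
$$\tilde H=I+\sum_{t\in\mathcal I}\phi_t\phi_t^\top/p_t .$$
By (5) and (13), $\phi_t^\top H^{-1}\phi_t=[K(I+K)^{-1}]_{tt}\le\pi_t$. Hence $H^{-1/2}(\tilde H-H)H^{-1/2}$ is a sum of independent centered matrices, each of norm at most $1/\Gamma$. Their second moments sum to at most $I/\Gamma$, and they act on a common subspace of dimension at most $T$.

By the matrix Bernstein inequality [27, Theorem 1.4], the norm of such a sum exceeds $\gamma\le1$ with probability at most $2Te^{-3\Gamma\gamma^2/8}$. Combine this with a Chernoff bound for $|\mathcal I|$. With probability at least $1-\eta'$,
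$$(1-\delta/3)H\preceq\tilde H\preceq(1+\delta/3)H,\qquad|\mathcal I|\le2\Gamma(k+1). \tag{20}$$
Define $\hat\Sigma=(1+\delta/3)R\tilde H^{-1}R^\top$. This matrix is never formed. The first part of (14) follows from (20), and the second then follows from (4).

Let $P=\operatorname{diag}(p_t)_{t\in\mathcal I}$ and $M=(P+K_{\mathcal I\mathcal I})^{-1}$. The Woodbury identity gives
$$\tilde H^{-1}=I-\Phi_{\mathcal I}^\top M\Phi_{\mathcal I}.$$
Let $X_{\mathcal I}$ be the matrix whose rows are the sampled inputs. Then $K_{\mathcal I\mathcal I}$ is obtained entrywise from $(X_{\mathcal I}S)(X_{\mathcal I}S)^\top$ and $X_{\mathcal I}X_{\mathcal I}^\top$. So computing $M$ costs $\tilde O((d+k)k^{\omega-1})$ operations. After that, applying $\tilde H^{-1}$ to a vector costs $\tilde O(N'+dk+k^2)$.

*The mean.* Start from the minimizer $\xi_0$ of
$$\|\xi\|^2+\sum_{t\in\mathcal I}(r_t-\phi_t^\top\xi)^2/p_t,$$
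which takes one application of $\tilde H^{-1}$. This objective is nonnegative. Since $p_t\ge1/T$, its value at $\xi^*$ is at most $TQ_1$. Hence $\|\xi_0-\xi^*\|_{\tilde H}^2\le TQ_1$, and so $\|\xi_0-\xi^*\|_H^2\le2TQ_1$.

By (20), each iteration
$$\xi\leftarrow\xi-\tilde H^{-1}(H\xi-\Phi^\top r)$$
multiplies the $H$-norm of the error by at most $1/2$. After $O(\log(T/\rho))$ iterations we have $\hat\xi$ with $\|\hat\xi-\xi^*\|_H^2\le\rho^2Q_1$. Set $\hat w=w+R\hat\xi$. Then
$$(\hat w-w')(\hat w-w')^\top\preceq\rho^2Q_1\Sigma' .$$

Fix $t\ge a'$. Let $(m',K')$ be the exact conditional model on rounds $a',\dots,t$, whose fit is $Q_2=Q(t)-Q_1$. The last inequality gives $(\hat m-m')(\hat m-m')^\top\preceq\rho^2Q_1K'$, and hence
$$\|\hat m-m'\|_{(I+K')^{-1}}\le\rho\sqrt{Q_1}.$$
By (2), (4) and the triangle inequality,
$$Q_1+\hat Q(t)\le Q_1+\big(\sqrt{Q_2}+\rho\sqrt{Q_1}\big)^2\le(1+2\rho)(Q_1+Q_2).$$
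This is (15).

*The samples.* Let $\xi$ be standard Gaussian, and let $f=\Phi_{\mathcal I}\xi+\zeta$ with an independent $\zeta\sim\mathcal N(0,P)$. The vector
$$\sqrt{1+\delta/3}\;\big(R\xi-R\Phi_{\mathcal I}^\top Mf\big)$$
is centered Gaussian with covariance $\hat\Sigma$. The matrix $R\Phi_{\mathcal I}^\top$ has columns $(SS^\top+q(t-a)I)x_t$ for $t\in\mathcal I$.

The pair $(R\xi,f)$ can be drawn without drawing $\xi$. Draw $\theta$ and the total increment $\bar\nu\sim\mathcal N(0,qnI)$, and set $R\xi=S\theta+\bar\nu$. Given these, $f$ is Gaussian with
$$\mathbb Ef_t=x_t^\top\Big(S\theta+\frac{t-a}n\bar\nu\Big),$$
$$\operatorname{Cov}(f_s,f_t)=P_{st}+q\Big(\min\{s,t\}-a-\frac{(s-a)(t-a)}n\Big)x_s^\top x_t .$$
This covariance is positive definite and is the same for every sample.

All the samples are therefore produced by one Cholesky factorization and a constant number of matrix products. Each product has two dimensions of size $\tilde O(k)$ and one of size $\tilde O(d+k)$. The total cost is $\tilde O((d+k)k^{\omega-1})$. ∎

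### D. Proof of (19)

In the model of LASER, let $A_t$ and $D_t$ be the inverse covariances of $u_t$ before and after round $t$. Thus
$$A_1=bI,\qquad D_t=A_t+x_tx_t^\top,\qquad A_{t+1}=(D_t^{-1}+qI)^{-1}.$$
Let $\lambda_{t,i}$ be the eigenvalues of $D_t$. Since $1+v(t)=\det D_t/\det A_t$, telescoping the determinants gives
$$\mathcal D=\ln\det(A_{T+1}/b)+\sum_{t,i}\ln(1+q\lambda_{t,i}).$$
Telescoping the traces gives
$$\operatorname{tr}A_{T+1}+\sum_{t,i}\frac{q\lambda_{t,i}^2}{1+q\lambda_{t,i}}\le db+TX^2 .$$
The first term of $\mathcal D$ is at most $d\ln(1+TX^2/(bd))$, by the inequality of arithmetic and geometric means. For the second, use $\ln(1+z)\le z/\sqrt{1+z}$ and apply the Cauchy–Schwarz inequality to the $dT$ summands. This bounds it by $\sqrt{dTq(db+TX^2)}$. ∎

### E. Proof of Corollary 8

Run the following $O(\log 2T)$ algorithms.

- Projected gradient descent on the unit ball, with each step size $2^{-i}\in[1/T,1]$.
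- If $T>d^2$, NEST with $b=1$, $\epsilon=1/2$ and each $c=2^id^3\in[d^3,dT^2]$. The failure probability $\eta$ is divided equally among these copies.

Clip their predictions to $[-1,1]$ and combine them by exponential weights. The squared loss is $\frac18$-exp-concave on this range. So the combined loss exceeds that of the best algorithm by at most 8 times the logarithm of their number [32, Chapter 3].

By (19), each copy of NEST has
$$\mathcal D\le d\ln(1+T)+T\sqrt{2d/c}\le d\ln(1+T)+\sqrt2\,T/d .$$
By Theorem 6 with $\omega=3$, it costs $\tilde O(dT+d^3)$ operations, which is $\tilde O(dT)$ because $T>d^2$.

Fix a comparator sequence and put $\mathcal R=d^{1/3}T^{2/3}V^{1/3}$. Gradient descent with step size $\gamma$ has regret at most $C((1+P)/\gamma+\gamma T)$, where $P=\sum_t\|u_{t+1}-u_t\|\le\sqrt{TV}$ [5]. The best step size on the grid gives, up to a constant factor,
$$\sqrt T+T^{3/4}V^{1/4}=\sqrt{d\cdot T/d}+\mathcal R^{3/4}(T/d)^{1/4}\le d+\mathcal R+2T/d .$$
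This proves the claim when $T/d\le\max\{d,\mathcal R\}$.

Otherwise $T>d^2$ and $V<T/d^4$. Then $c^*=(dT^2/V^2)^{1/3}$ exceeds $d^3$, where $c^*=\infty$ if $V=0$. Choose the largest grid value $c\le\min\{c^*,dT^2\}$. It satisfies $cV\le\mathcal R$ and $T\sqrt{2d/c}\le2\max\{\mathcal R,1\}$. Theorem 6 for this copy gives the claim. ∎
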